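\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Cones bounded by Lorentzian polynomials are amenable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amenability is an error bound property of the faces of a convex cone that implies both niceness and facial exposedness. Louren\c{c}o, Roshchina and Saunderson proved that hyperbolicity cones are amenable. We show that real-rootedness is not needed: every cone bounded by Lorentzian polynomials is amenable, with an explicit constant. More generally, amenability follows from a single submodularity inequality for a defining polynomial or a self-concordant barrier. As a corollary, every semialgebraic nef cone of a projective variety is amenable. We also show that cones bounded by polynomials that are merely log-concave are always nice, but need not be amenable.
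\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\K\subseteq\R^n$ be a closed convex cone with nonempty interior, and write $D_v$ for the derivative in the direction $v$. A form (homogeneous polynomial) $f$ of degree $d\geq1$ is \emph{$\K$-Lorentzian} if, for all $v_1,\dots,v_d\in\interior\K$, the number $D_{v_1}\cdots D_{v_d}f$ is positive and, when $d\geq2$, the Hessian of the quadratic $D_{v_3}\cdots D_{v_d}f$ has exactly one positive eigenvalue~\cite{BH,BL}. We say that $\K$ is \emph{bounded by} the forms $f_1,\dots,f_k$ if each of them is positive on $\interior\K$ and each boundary point of $\K$ is a zero of at least one of them. In that case $\K$ is also bounded by the single form $f_1\cdots f_k$.

The basic examples are hyperbolicity cones. A form $p$ with $p(e)>0$ is \emph{hyperbolic} with respect to $e$ if $t\mapsto p(te-x)$ is real-rooted for every $x$, and its \emph{hyperbolicity cone} $\K$ consists of those $x$ for which all the roots are nonnegative. This cone is bounded by $p$, and $p$ is $\K$-Lorentzian~\cite[Example~2.2]{BL}. The Lorentzian condition is considerably weaker than hyperbolicity. It holds, for instance, for all positive log-concave cubics and for the volume polynomials of algebraic geometry.

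The cone $\K$ is \emph{amenable}~\cite{L} if every face $\F$ admits a constant $\kappa>0$ with
\begin{equation}\label{eq:amenable}
\dist(x,\F)\leq\kappa\dist(x,\K)\quad\text{for all }x\in\lspan\F.
\end{equation}
It is \emph{nice} if $\K^*+\F^\perp$ is closed for every face $\F$. Amenable cones are nice~\cite{L} and nice cones are facially exposed~\cite{P}. Both implications are strict from dimension four onwards~\cite{LRS22,Ro}.

Renegar~\cite{Re} proved that hyperbolicity cones are facially exposed, and Louren\c{c}o, Roshchina and Saunderson~\cite[Theorem~1.1]{LRS} strengthened this to amenability. In view of the recently announced counterexample to the generalized Lax conjecture~\cite{O}, their theorem covers more cones than the earlier one for spectrahedral cones~\cite{LRS22}. Later work has concerned the stronger property of projectional exposedness, which holds for homogeneous cones~\cite{GIL} but not for all amenable cones~\cite{LRS25}. Here we weaken the hypothesis instead.

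\begin{theorem}\label{thm:lor}
If $\K$ is bounded by $\K$-Lorentzian forms, then $\K$ is amenable.
\end{theorem}

This class of cones is strictly larger than the class of hyperbolicity cones, and it contains every semialgebraic nef cone (Section~\ref{sec:ex}). Cones cut out by a Lorentzian form and its derivatives have been considered by Dey~\cite{D}, but to our knowledge even the facial exposedness of the cones in Theorem~\ref{thm:lor} is new. We also obtain an explicit constant in~\eqref{eq:amenable}, and show that the class is closed under passing to faces (Proposition~\ref{prop:explicit}).

The proof in~\cite{LRS} places the relative interior of a face in the interior of a larger convex cone, a derivative relaxation. The Lorentzian condition is imposed only on $\K$, and does not come with such a cone. We argue entirely inside $\K$, using one inequality between values of $f$. This gives our main result, in which $f$ need not even be a polynomial.

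\begin{theorem}\label{thm:main}
Suppose that $f$ is a form that bounds $\K$, or that $f=\exp(-\Phi)$ for a logarithmically homogeneous self-concordant barrier $\Phi$ of $\K$. If there are $e\in\interior\K$ and $c\geq1$ such that
\begin{equation}\label{eq:PR}
f(x)\,f(x+a+e)\leq c\,f(x+a)\,f(x+e)\quad\text{for all }x\in\interior\K,\ a\in\K,
\end{equation}
then $\K$ is amenable.
\end{theorem}

Inequality~\eqref{eq:PR} says that $\log f$ is submodular up to an additive constant, with one of the two increments fixed. Such inequalities are said to be of Pl\"unnecke--Ruzsa type. They were proved for volumes of convex bodies by Bobkov and Madiman~\cite{BM}, and for Lorentzian polynomials by Hu and Xiao~\cite{HX}. Inequality~\eqref{eq:PR} also holds for the barriers with negative curvature of Nesterov and Tun\c{c}el~\cite{NT}, which form a second generalization of hyperbolic polynomials~\cite{G}.

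A $\K$-Lorentzian form is log-concave on $\interior\K$. Our last result describes what remains of Theorem~\ref{thm:lor} when only this is assumed.

\begin{theorem}\label{thm:lc}
If $\K$ is bounded by forms that are log-concave on $\interior\K$, then $\K$ is nice. There is such a cone in $\R^4$ that is not amenable.
\end{theorem}

\paragraph{Outline}
Section~\ref{sec:prelim} reduces amenability to a statement about the order defined by $\K$, and collects the inequalities that we need. In Section~\ref{sec:faces} we define a multiplicity under the hypotheses of Theorem~\ref{thm:main}, and show that it increases by at least one on the relative boundary of a face. We then treat the Lorentzian case explicitly and give examples. Theorems~\ref{thm:lor} and~\ref{thm:main} are proved in Section~\ref{sec:amen}, and Theorem~\ref{thm:lc} in Section~\ref{sec:lc}. Section~\ref{sec:disc} lists some remaining questions.

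\section{Preliminaries}\label{sec:prelim}

\subsection{Convex cones and error bounds}

Throughout, $\K$ is as in Section~\ref{sec:intro}, $e\in\interior\K$, and distances are Euclidean. We write $x\preceq y$ if $y-x\in\K$. A \emph{face} of $\K$ is a nonempty convex cone $\F\subseteq\K$ such that $x,y\in\K$ and $x+y\in\F$ imply $x,y\in\F$. Its relative interior is $\ri\F$ and its relative boundary is $\rbd\F=\F\setminus\ri\F$.

We use the following standard facts, in which $z\in\ri\F$. First, $\F=\K\cap\lspan\F$. Second, if $x\in\lspan\F$, then $x+sz\in\F$ for all large $s$, and if also $x\notin\F$, then $x+sz\in\rbd\F$ for some $s>0$. Third, if $a\in\rbd\F$, then $a-uz\notin\K$ for every $u>0$.

\begin{lemma}\label{lem:order}
Let $\F$ be a face of $\K$, let $z\in\ri\F$, and suppose that $\K$ contains the closed ball of radius $\rho>0$ about $e$. If $S>0$ satisfies
\begin{equation}\label{eq:order}
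a\in\rbd\F\ \text{ and }\ sz\preceq a+e\quad\Longrightarrow\quad s\leq S,
\end{equation}
then~\eqref{eq:amenable} holds with $\kappa=S\norm{z}/\rho$.
\end{lemma}
\begin{proof}
Let $x\in\lspan\F\setminus\F$. After scaling, $\dist(x,\K)=\rho$, and so $x+e\in\K$. Choose $s>0$ with $a=x+sz\in\rbd\F$. Then $sz\preceq a+e$, and hence $\dist(x,\F)\leq s\norm z\leq S\norm z$.
\end{proof}

The \emph{tangent cone} to a closed convex cone $C$ at $x\in C$ is the closure $T_C(x)$ of $C-\R_+x$. The cone $C$ is \emph{tangentially exposed} if $T_C(x)\cap\lspan\F=T_\F(x)$ for every face $\F\neq C$ and every $x\in\F$.

\begin{theorem}[{Roshchina and Tun\c{c}el~\cite[Theorem~3]{RT}}]\label{thm:RT}
If a closed convex cone is tangentially exposed, and so is every cone obtained from it by repeatedly taking tangent cones, then it is nice.
\end{theorem}

\subsection{Lorentzian forms, barriers and log-concavity}

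\paragraph{Lorentzian forms}
The \emph{polarization} of a form $f$ of degree $d$ is the symmetric multilinear form $V(v_1,\dots,v_d)=\frac1{d!}D_{v_1}\cdots D_{v_d}f$. Exponents denote repeated arguments, so that
\[
f(x+te)=\sum_{j=0}^d\binom dj V(x^j,e^{d-j})\,t^{d-j}.
\]
If $f$ is $\K$-Lorentzian, then $V$ is nonnegative on $\K^d$, and is therefore monotone there in each argument with respect to $\preceq$. Up to the constant in~\eqref{eq:PRlor}, the next lemma is contained in~\cite{BH,HX}. We include the short proof.

\begin{lemma}\label{lem:lor}
Let $f$ be $\K$-Lorentzian of degree $d$ and let $x,a,b\in\K$. If $d\geq2$ and $Q=V(\cdot,\cdot,v_3,\dots,v_d)$ with $v_3,\dots,v_d\in\K$, then
\begin{equation}\label{eq:triple}
Q(x,x)\,Q(a,b)\leq2\,Q(x,a)\,Q(x,b).
\end{equation}
Moreover, for every $d\geq1$,
\begin{equation}\label{eq:PRlor}
f(x)\,f(x+a+b)\leq2^{d^2/4}f(x+a)\,f(x+b).
\end{equation}
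\end{lemma}
\begin{proof}
By continuity we may assume that all the vectors lie in $\interior\K$. For~\eqref{eq:triple}, scale so that $Q(x,x)=1$, and write $a=\alpha x+a'$ and $b=\beta x+b'$ with $\alpha=Q(x,a)$ and $\beta=Q(x,b)$. The form $-Q$ is positive semidefinite on the $Q$-orthogonal complement of $x$. Since $Q(a,a)$ and $Q(b,b)$ are positive, $-Q(a',a')\leq\alpha^2$ and $-Q(b',b')\leq\beta^2$. The Cauchy--Schwarz inequality gives $Q(a,b)=\alpha\beta+Q(a',b')\leq2\alpha\beta$.

Now let $V_{i,j}=V(x^{d-i-j},a^i,b^j)>0$. By~\eqref{eq:triple}, $V_{i,j}V_{i+1,j+1}\leq2V_{i+1,j}V_{i,j+1}$ when $i+j\leq d-2$. For $k+l\leq d$, multiplying over $0\leq i<k$ and $0\leq j<l$ gives $V_{0,0}V_{k,l}\leq2^{kl}V_{k,0}V_{0,l}$. Multiply this by $\binom dk\binom{d-k}l\leq\binom dk\binom dl$ and sum to obtain~\eqref{eq:PRlor}.
\end{proof}

\paragraph{Barriers}
A \emph{logarithmically homogeneous self-concordant barrier} of $\K$ is a convex $C^3$ function $\Phi$ on $\interior\K$ that tends to $+\infty$ at $\partial\K$ and satisfies $|D_h^3\Phi(x)|\leq2(D_h^2\Phi(x))^{3/2}$ and $\Phi(\tau x)=\Phi(x)-\nu\log\tau$ for some constant $\nu$. We need two standard properties~\cite[Chapter~2]{NN}: $D_a\Phi(x)\leq0$ for $a\in\K$, and $D_h^2\Phi(x)<1$ implies $x+h\in\interior\K$.

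In both cases of Theorem~\ref{thm:main}, $f$ is positive, continuous and homogeneous of some degree $\nu$ on $\interior\K$. The only other properties that we use are the following.

\begin{lemma}\label{lem:three}
Assume the hypotheses of Theorem~\ref{thm:main}. After enlarging $c$, we have
\begin{align}
f(x)\,f(x+a+\tau e)&\leq c\,f(x+a)\,f(x+\tau e),\label{eq:S}\\
f(x)&\leq c\,f(x+a)\label{eq:M}
\end{align}
for all $x\in\interior\K$, $a\in\K$ and $\tau\geq0$, and
\begin{equation}\label{eq:D}
f(b+tv)\leq c\,t\,f(b+v)
\end{equation}
for all $0<t\leq1$, $b\in\partial\K$ and $v\in\K$ with $b+v\in\interior\K$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:S} is trivial for $\tau=0$, and otherwise is~\eqref{eq:PR} applied to $x/\tau$ and $a/\tau$. Dividing it by $\tau^\nu$ and letting $\tau\to\infty$ gives~\eqref{eq:M}.

For~\eqref{eq:D}, note that $b+tv\in\interior\K$ for all $t>0$. If $f$ is a form, then $h(t)=f(b+tv)$ is a polynomial of degree at most $\nu$ with $h(0)=0$, and $0\leq h\leq c\,h(1)$ on $[0,1]$ by~\eqref{eq:M}. Markov's inequality gives $|h'|\leq2\nu^2c\,h(1)$ on $[0,1]$, which yields~\eqref{eq:D} with a larger constant.

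If $f=\exp(-\Phi)$, let $\phi(t)=\Phi(b+tv)$. Then $\phi'\leq0$, and $t^2\phi''(t)\geq1$ because $b\notin\interior\K$. Hence $\phi'(t)\leq-\int_t^\infty u^{-2}\,du=-1/t$. Integrating from $t$ to $1$ gives $f(b+tv)\leq t\,f(b+v)$.
\end{proof}

\paragraph{Log-concave polynomials}
We record two elementary facts.

\begin{lemma}\label{lem:lc}
\begin{enumerate}
\item[(i)] A univariate polynomial that is positive and log-concave on an interval $(s_0,\infty)$ is nondecreasing there.
\item[(ii)] Let $G\neq0$ be a polynomial that is the pointwise limit of polynomials $G_k$, where $G_k$ is positive and log-concave on a convex set $U_k$. Let $U$ be an open convex set, each point of which lies in $U_k$ for all large $k$. Then $G$ is positive and log-concave on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), a negative derivative at one point would force exponential decay. In (ii), $G\geq0$ on $U$ and $G(\lambda x+(1-\lambda)y)\geq G(x)^\lambda G(y)^{1-\lambda}$ for $x,y\in U$ and $0<\lambda<1$. So $\{x\in U:G(x)>0\}$ is convex. It is also dense in the open set $U$, and therefore equals $U$.
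\end{proof}

\section{Faces and multiplicities}\label{sec:faces}

\subsection{Multiplicity on the boundary of a face}

In this subsection we assume the hypotheses of Theorem~\ref{thm:main} and take $c$ from Lemma~\ref{lem:three}. For $a\in\K$ and $t>0$ let
\[
g_a(t)=f(a+te).
\]
The multiplicity of $a$ is the order of vanishing of $g_a$ at zero. We first check that this makes sense when $f$ is not a polynomial.

\begin{lemma}\label{lem:mult}
For $a\in\K$ the limit $\mult(a)\coloneqq\lim_{t\downarrow0}\log g_a(t)/\log t$ exists in $[0,\infty)$. It is unchanged by positive scaling of $a$, and
\begin{equation}\label{eq:liminf}
\liminf_{t\downarrow0}\frac{g_a(\lambda t)}{g_a(t)}\leq\lambda^{\mult(a)}\quad\text{for }0<\lambda<1.
\end{equation}
\end{lemma}
\begin{proof}
Let $s,t\in(0,1]$. Apply~\eqref{eq:S} with $x=s(a+te)$, with $(1-s)a$ in place of $a$, and with $\tau=s(1-t)$. After cancelling $s^\nu$ we get $g_a(t)g_a(s)\leq c\,g_a(st)g_a(1)$. Thus the continuous function
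\[
\gamma(u)=\log\frac{c\,g_a(1)}{g_a(\exp(-u))},\qquad u\geq0,
\]
is subadditive, and it is nonnegative by~\eqref{eq:M}. By Fekete's lemma, $\gamma(u)/u$ has a finite nonnegative limit as $u\to\infty$, and this limit is $\mult(a)$. Scaling invariance follows from $g_{sa}(t)=s^\nu g_a(t/s)$.

If~\eqref{eq:liminf} failed, there would be $\mu<\mult(a)$ and $t_0>0$ with $g_a(\lambda t)\geq\lambda^\mu g_a(t)$ for $t\leq t_0$. Then $g_a(\lambda^kt_0)\geq\lambda^{k\mu}g_a(t_0)$ for all $k$, giving $\mult(a)\leq\mu$, a contradiction.
\end{proof}

The next inequality compares the behaviour of $f$ near two points of $\K$. Its constant does not depend on $a$, and this is the source of the uniformity required in~\eqref{eq:order}.

\begin{lemma}\label{lem:key}
If $a,z\in\K$, $\lambda>0$ and $0<t\leq1$, then
\[
g_z(t)\,g_a(\lambda)\leq c^2g_z(1)\,f(a+\lambda z+\lambda te).
\]
\end{lemma}
\begin{proof}
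Apply~\eqref{eq:S} with $x=\lambda(z+te)$ and $\tau=\lambda(1-t)$, and cancel $\lambda^\nu$, to get
\[
g_z(t)\,f(a+\lambda z+\lambda e)\leq c\,f(a+\lambda z+\lambda te)\,g_z(1).
\]
By~\eqref{eq:M}, $g_a(\lambda)\leq c\,f(a+\lambda z+\lambda e)$.
\end{proof}

For hyperbolic polynomials the following is due to Renegar~\cite[Theorem~26]{Re}. In our setting multiplicities need not be integers, but the gap is still at least one.

\begin{proposition}\label{prop:gap}
If $\F$ is a face of $\K$, $z\in\ri\F$ and $a\in\rbd\F$, then $\mult(a)\geq\mult(z)+1$.
\end{proposition}
\begin{proof}
Scale $a$ so that $a\preceq z$, and fix $u\in(0,1)$. Since $a-uz\notin\K$, for all sufficiently small $\epsilon\in(0,u)$ we have $a-uz+\epsilon e\notin\K$, whereas $a+\epsilon e\in\interior\K$. So $b=a-\eta z+\epsilon e$ lies in $\partial\K$ for some $\eta\in(0,u)$. Apply~\eqref{eq:D} with $v=(1+\eta)z$ and $t=(u+\eta)/(1+\eta)\leq\min\{1,2u\}$, and then apply~\eqref{eq:M}. This gives
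\[
f(a+uz+\epsilon e)\leq2cu\,f(a+z+\epsilon e)\leq2c^2u\,f(2z+\epsilon e)=2^{\nu+1}c^2u\,g_z(\epsilon/2).
\]
Lemma~\ref{lem:key} with $\lambda=u$ and $t=\epsilon/u$ now shows that
\[
g_a(u)\leq2^{\nu+1}c^4g_z(1)\,u\,\frac{g_z(\epsilon/2)}{g_z(\epsilon/u)}.
\]
Taking the lower limit as $\epsilon\downarrow0$ and using~\eqref{eq:liminf}, we obtain $g_a(u)\leq2^{\nu+1}c^4g_z(1)\,u\,(u/2)^{\mult(z)}$. This holds for every $u\in(0,1)$, and the claim follows.
\end{proof}

\subsection{Explicit constants for Lorentzian forms}

Suppose now that $\K$ is bounded by $\K$-Lorentzian forms $f_1,\dots,f_k$, with degrees $d_i$ and polarizations $V_i$. Let $\F$ be a face with $\rbd\F\neq\emptyset$. (Otherwise $\F=\lspan\F$ and~\eqref{eq:amenable} is trivial.) Fix $z\in\ri\F$, let $m_i$ be the order of vanishing of $f_i(z+te)$ at $t=0$, and put
\[
r_i=d_i-m_i,\qquad q_i(x)=V_i(x^{r_i},e^{m_i})\quad\text{for }x\in\lspan\F.
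\]
Thus $q_i$ is a positive multiple of the restriction of $D_e^{m_i}f_i$, and $q_i(z)>0$. The first part of the next result extends~\cite[Corollary~3.4]{LRS}, where the same restricted derivative describes a face of a hyperbolicity cone. The second part, together with Lemma~\ref{lem:order}, gives an explicit $\kappa$ in~\eqref{eq:amenable}.

\begin{proposition}\label{prop:explicit}
The forms $q_i$ with $r_i\geq1$ are $\F$-Lorentzian and bound $\F$ in $\lspan\F$. Moreover,~\eqref{eq:order} holds with
\[
S=\max_{i\,:\,r_i\geq1}\ 2^{r_i-1}\,\frac{V_i(z^{r_i-1},e^{m_i+1})}{V_i(z^{r_i},e^{m_i})}.
\]
\end{proposition}
\begin{proof}
Every point of $\ri\F$ dominates a positive multiple of $z$, so the polarization of $q_i$ is positive on $(\ri\F)^{r_i}$. Having at most one positive eigenvalue is preserved by limits and by restriction to subspaces. Hence $q_i$ is $\F$-Lorentzian if $r_i\geq1$. If $r_i=0$, it is a positive constant.

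For $j>r_i$ we have $V_i(z^j,e^{d_i-j})=0$. Every $x\in\F$ is dominated by a multiple of $z$, so $V_i(x^j,e^{d_i-j})$ vanishes on $\F$, and hence on $\lspan\F$. Suppose that $a\in\F$ and $q_i(a)>0$ for all $i$. As $a$ is dominated by a multiple of $e$, we have $V_i(a^j,e^{d_i-j})>0$ for all $j\leq r_i$. The same holds for all $x\in\lspan\F$ near $a$. For such $x$ it follows that $f_i(x+te)>0$ for all $i$ and all $t>0$. The ray $\{x+te:t>0\}$ therefore misses $\partial\K$. It meets $\K$, so it lies in $\K$, and $x\in\K\cap\lspan\F=\F$. Thus $a\in\ri\F$, which proves the first assertion.

Now let $a\in\rbd\F$ and $sz\preceq a+e$. Choose $i$ with $q_i(a)=0$ and drop the index $i$. Define
\[
b_j=V(a^j,z^{r-j},e^m)\quad(0\leq j\leq r),\qquad\xi_j=V(\,\cdot\,,a^j,z^{r-1-j},e^m)\quad(0\leq j<r).
\]
The functional $\xi_j$ is nonnegative on $\K$, with $\xi_j(z)=b_j$ and $\xi_j(a)=b_{j+1}$. Since $b_0>0$ and $b_r=0$, there is $J<r$ with $b_0,\dots,b_J>0$ and $b_{J+1}=0$. For $j<J$, inequality~\eqref{eq:triple} for $Q=V(\cdot,\cdot,a^j,z^{r-2-j},e^m)$ and the vectors $z,a,e$ reads $b_j\,\xi_{j+1}(e)\leq2b_{j+1}\,\xi_j(e)$. Hence $\xi_J(e)/b_J\leq2^J\xi_0(e)/b_0\leq S$. Finally, $0\leq\xi_J(a+e-sz)=\xi_J(e)-sb_J$, so $s\leq S$.
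\end{proof}

\subsection{Illustrative examples}\label{sec:ex}

The first three examples satisfy the hypothesis of Theorem~\ref{thm:lor}, and the last satisfies that of Theorem~\ref{thm:main}.

\paragraph{Fermat forms}
Let $d\geq3$, $k\geq2$ and $\K=\{(t,x)\in\R\times\R^k_+:\norm x_d\leq t\}$. This cone is bounded by the coordinates $x_i$ and by $g=t^d-\sum_ix_i^d$. The polarization of $g$ is positive on $(\interior\K)^d$ by H\"older's inequality, and fixing $d-2$ of its arguments in $\interior\K$ leaves a diagonal bilinear form with signs $(+,-,\dots,-)$. So $g$ is $\K$-Lorentzian.

However, $\K$ is not a hyperbolicity cone. A hyperbolic polynomial defining it would be divisible by the irreducible form $g$. Then $g$ would be hyperbolic with respect to every point of $\interior\K$ and, by continuity of roots, with respect to $(1,0)$. This is false, because $t^d-1$ has non-real roots.

\paragraph{Log-concave cubics}
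Every form $f$ of degree one, two or three that is positive and log-concave on $\interior\K$ is $\K$-Lorentzian (compare~\cite{BD}). For a cubic, let $u,v,w\in\interior\K$ and $Q=V(\cdot,\cdot,w)$. By log-concavity the Hessian $6Q$ of $f$ at $w$ is bounded above by a matrix of rank one, so it has at most one positive eigenvalue. The nonzero functional $V(u,u,\cdot)$ is nonnegative on $\K$ by Lemma~\ref{lem:lc}(i), so $Q(u,u)>0$. It follows that $Q(u,v)^2\geq Q(u,u)Q(v,v)>0$, and $Q(u,v)>0$ because $\interior\K$ is connected. For a quadratic the same reasoning applies with $Q=V$ and $Q(u,u)=f(u)>0$, and the linear case is trivial.

\paragraph{Nef cones}
Let $\K\subseteq N^1(X)_\R$ be the nef cone of a complex projective variety $X$. Its interior is the ample cone. For an irreducible subvariety $Y$ of dimension $d\geq1$, the form $f_Y(\delta)=\delta^d\cdot Y$ is $\K$-Lorentzian by the Hodge index theorem; see~\cite[Section~1.6]{La} and~\cite[Theorem~4.6]{BH}. A theorem of Campana and Peternell~\cite[Theorem~2.3.18]{La} states that a real class at which all the $f_Y$ are positive is ample. So every point of $\partial\K$ is a zero of some $f_Y$. These forms have integer coefficients in a lattice basis, so there are only countably many of them.

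Suppose that $\K$ is semialgebraic. Then $\partial\K$ is a finite union of connected real analytic manifolds~\cite[Section~2.9]{BCR}. By Baire's theorem, each of these has a nonempty open subset on which some $f_Y$ vanishes, and this $f_Y$ then vanishes on the whole manifold. Hence $\K$ is bounded by finitely many of the $f_Y$.

\paragraph{Convex logarithmic derivatives}
Let $f$ be positive, homogeneous and $C^1$ on $\interior\K$, and suppose that $\psi=D_e\log f$ is convex. Then~\eqref{eq:PR} holds with $c=1$. Indeed, $\psi$ is homogeneous of degree $-1$, so for $x,a\in\interior\K$ the convex function $s\mapsto\psi(x+sa)$ tends to zero as $s\to\infty$, and is therefore nonincreasing. By continuity, $\psi(x+a)\leq\psi(x)$ for all $a\in\K$. Integrating $\psi(x+a+te)\leq\psi(x+te)$ over $t\in[0,1]$ gives~\eqref{eq:PR}.

A barrier $\Phi$ has \emph{negative curvature}~\cite{NT} if $D_v\Phi$ is concave for every $v\in\K$. We have just seen that concavity for one interior direction already gives~\eqref{eq:PR} for $f=\exp(-\Phi)$.

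\section{Amenability}\label{sec:amen}

We now combine the uniform estimate of Lemma~\ref{lem:key} with the multiplicity gap of Proposition~\ref{prop:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F$ be a face of $\K$, let $z\in\ri\F$ and let $m=\mult(z)$. Suppose that $a\in\rbd\F$, $s>1$ and $sz\preceq a+e$. By Lemma~\ref{lem:order} it suffices to bound $s$ independently of $a$.

For $0<\epsilon\leq1$ we have $\epsilon sz\preceq\epsilon a+\epsilon e\preceq a+\epsilon e$. Lemma~\ref{lem:key} with $\lambda=\epsilon s$ and $t=1/s$, followed by~\eqref{eq:M}, gives
\begin{align*}
g_z(1/s)\,g_a(\epsilon s)&\leq c^2g_z(1)\,f(a+\epsilon sz+\epsilon e)\\
&\leq c^3g_z(1)\,f(2a+2\epsilon e)=2^\nu c^3g_z(1)\,g_a(\epsilon).
\end{align*}
Divide by $g_a(\epsilon s)$ and take the lower limit as $\epsilon\downarrow0$. By~\eqref{eq:liminf} and Proposition~\ref{prop:gap},
\[
g_z(1/s)\leq2^\nu c^3g_z(1)\,s^{-\mult(a)}\leq2^\nu c^3g_z(1)\,s^{-m-1}.
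\]
The outer inequality does not involve $a$. By the definition of $m$, we have $s^{m+1}g_z(1/s)\to\infty$ as $s\to\infty$, so that inequality bounds $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lor}]
If $\K$ is bounded by the $\K$-Lorentzian forms $f_1,\dots,f_k$, then their product bounds $\K$ and satisfies~\eqref{eq:PR} by~\eqref{eq:PRlor}. So Theorem~\ref{thm:main} applies. Proposition~\ref{prop:explicit} and Lemma~\ref{lem:order} give a second proof, with an explicit constant.
\end{proof}

The examples of Section~\ref{sec:ex} now give the following.

\begin{corollary}\label{cor:list}
The cone $\K$ is amenable in each of the following cases:
\begin{enumerate}
\item[(i)] $\K$ is bounded by forms of degree at most three that are log-concave on $\interior\K$;
\item[(ii)] $\K$ is the nef cone of a complex projective variety and is semialgebraic;
\item[(iii)] $\K$ has a logarithmically homogeneous self-concordant barrier $\Phi$ such that $D_e\Phi$ is concave for some $e\in\interior\K$, for instance one with negative curvature.
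\end{enumerate}
\end{corollary}

\section{Cones bounded by log-concave forms}\label{sec:lc}

In this section we prove Theorem~\ref{thm:lc}. Products of log-concave functions are log-concave, so it is enough to consider cones bounded by a single form.

\subsection{Niceness}

Assume that $\K$ is bounded by a form $f$ that is log-concave on $\interior\K$. We verify the hypotheses of Theorem~\ref{thm:RT}, beginning with the passage to tangent cones.

\begin{lemma}\label{lem:tangent}
For $x\in\K$, the cone $T=T_\K(x)$ is bounded by a form that is log-concave on $\interior T$.
\end{lemma}
\begin{proof}
Write $f(x+\epsilon y)=\epsilon^\mu f_x(y)+O(\epsilon^{\mu+1})$, where $f_x$ is a nonzero form. If $y\in\interior T$, then $y\in\interior\K-\R_+x$, so $x+\epsilon y\in\interior\K$ for all small $\epsilon>0$. By Lemma~\ref{lem:lc}(ii), $f_x$ is positive and log-concave on $\interior T$.

Let $y\in\partial T$ and $\delta>0$. Then $y+\delta e\in\interior T$ and $y-\delta e\notin T$. So for small $\epsilon$ there is $\delta_\epsilon\in[-\delta,\delta]$ with $x+\epsilon(y+\delta_\epsilon e)\in\partial\K$. Letting $\epsilon\downarrow0$ along a subsequence, we find a zero of $f_x$ in $y+[-\delta,\delta]e$. As $\delta$ is arbitrary, $f_x(y)=0$.
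\end{proof}

The next lemma says that, for a planar region bounded by a log-concave polynomial, the boundary cannot leave a ray tangentially. Low-dimensional sections were used to study exposed faces in~\cite{NPS}. We will need a rescaled limit of such sections.

\begin{lemma}\label{lem:planar}
Let $s_1<0$, and let $h:(s_1,\infty)\to[0,\infty)$ be convex with zero set $[0,\infty)$. Suppose that a polynomial $G(s,t)$ vanishes on the graph of $h$, and is positive and log-concave on $\{(s,t):s>s_1,\ t>h(s)\}$. Then $\liminf_{\sigma\downarrow0}h(-\sigma)/\sigma>0$.
\end{lemma}
\begin{proof}
The function $h$ is continuous and strictly decreasing on $(s_1,0]$. For small $t>0$ define $\ell(t)>0$ by $h(-\ell(t))=t$, so that $\ell(t)\to0$ as $t\downarrow0$. The polynomial
\[
P_t(u)=G(u\ell(t),t)/G(0,t)
\]
satisfies $P_t(-1)=0$ and $P_t(0)=1$. It is positive and log-concave on $(-1,\infty)$, and hence nondecreasing there by Lemma~\ref{lem:lc}(i). With $\beta_t=P_t'(0)$, we therefore have
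\[
0\leq P_t\leq1\ \text{ on }[-1,0],\qquad0\leq P_t-1\leq\exp(\beta_t)-1\ \text{ on }[0,1].
\]
All norms on the polynomials of degree at most $\deg G$ are equivalent. So there is a constant $C$, independent of $t$, with
\[
\beta_t\leq C\quad\text{and}\quad1=|P_t(-1)-1|\leq C(\exp(\beta_t)-1).
\]
Thus $\beta_t=\ell(t)\,\partial_sG(0,t)/G(0,t)$ lies between two positive constants. Since $\partial_sG(0,t)/G(0,t)$ is a rational function of $t$, there is an \emph{integer} $k$ such that $\ell(t)/t^k$ lies between two positive constants for small $t$. As $\ell(t)\to0$, we have $k\geq1$, and so $\ell(t)=O(t)$. Putting $t=h(-\sigma)$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:te}
The cone $\K$ is tangentially exposed.
\end{proposition}
\begin{proof}
Let $\F\neq\K$ be a face, $x\in\F$ and $z\in\ri\F$. Clearly $T_\F(x)\subseteq T_\K(x)\cap\lspan\F$. Suppose that some $v\in T_\K(x)\cap\lspan\F$ does not lie in $T_\F(x)$. We construct a pair $h,G$ that contradicts Lemma~\ref{lem:planar}.

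The set $\interior\K$ is a connected component of $\{f\neq0\}$, so $\K$ is semialgebraic. The function
\[
\phi(y)=\min\{t\in\R:y+te\in\K\}
\]
is finite, because $\K\neq\R^n$. It is semialgebraic, convex, Lipschitz, and nonincreasing with respect to $\preceq$. The point $y+te$ lies in $\partial\K$ if $t=\phi(y)$, and in $\interior\K$ if $t>\phi(y)$. On $\lspan\F$ the function $\phi$ is nonnegative and has zero set $\F$.

Choose $\delta>0$ such that $v+sz\in T_\K(x)\setminus T_\F(x)$ for all $s\in[0,\delta]$. For such $s$, the function $\epsilon\mapsto\phi(x+\epsilon(v+sz))$ is positive for $\epsilon>0$. It is also $o(\epsilon)$ as $\epsilon\downarrow0$, because $\phi$ is Lipschitz and $v+sz$ is a limit of vectors $w$ with $x+\epsilon w\in\K$ for small $\epsilon$. By its Puiseux expansion, it is asymptotic to a positive multiple of $\epsilon^{\alpha(s)}$ for some rational $\alpha(s)>1$. Since $[0,\delta]$ is uncountable, there are $s_1<s_2$ in $[0,\delta]$ with $\alpha(s_1)=\alpha(s_2)\eqqcolon\alpha$.

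By semialgebraicity, the limit
\[
H(y)=\lim_{\epsilon\downarrow0}\epsilon^{-\alpha}\phi(x+\epsilon y)\in[0,\infty]
\]
exists for every $y\in\lspan\F$. The function $H$ is convex, and $H(\lambda y)=\lambda^\alpha H(y)$ for $\lambda>0$. Let $h(s)=H(v+sz)$. Then $h$ is convex and nonincreasing, $h(s_1)<\infty$ and $h(s_2)>0$. Also $h(s)=0$ for large $s$, since then $v+sz\in\F$. So $h$ is finite and continuous on $(s_1,\infty)$, with zero set $[s_*,\infty)$ for some $s_*>s_2$.

Let $0<\sigma<s_*-s_1$ and $\theta=\sigma/(s_*-s_1)$. The point $v+(s_*-\sigma)z$ is the midpoint of $2\theta(v+s_1z)$ and $2(1-\theta)(v+s_*z)$. Convexity and homogeneity of $H$ give
\begin{equation}\label{eq:flat}
h(s_*-\sigma)\leq\tfrac12(2\theta)^\alpha h(s_1)=o(\sigma)\quad\text{as }\sigma\downarrow0.
\end{equation}

Finally, consider the polynomials
\[
G_\epsilon(s,t)=f\bigl(x+\epsilon(v+sz)+\epsilon^\alpha te\bigr),
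\]
which have degree at most $\deg f$. Each $G_\epsilon$ vanishes on the graph of the convex function $h_\epsilon(s)=\epsilon^{-\alpha}\phi(x+\epsilon(v+sz))$, and is positive and log-concave above this graph. Divide $G_\epsilon$ by the norm of its coefficient vector, and pass to a sequence $\epsilon\downarrow0$ along which the result converges to a polynomial $G\neq0$. Since $h_\epsilon\to h$ pointwise, $G$ vanishes on the graph of $h$ over $(s_1,\infty)$. By Lemma~\ref{lem:lc}(ii), $G$ is positive and log-concave above that graph. After translating $s_*$ to the origin, Lemma~\ref{lem:planar} contradicts~\eqref{eq:flat}.
\end{proof}

By Lemma~\ref{lem:tangent}, Proposition~\ref{prop:te} applies to all iterated tangent cones of $\K$. Theorem~\ref{thm:RT} shows that $\K$ is nice, which is the first assertion of Theorem~\ref{thm:lc}.

\subsection{A cone that is not amenable}\label{sec:counter}

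For $x,t>0$ let $\vartheta(x,t)=x^5/(t+x^3)$. Its Hessian is
\[
\frac{x^3}{(t+x^3)^3}\begin{bmatrix}20t^2+4tx^3+2x^6&x(x^3-5t)\\x(x^3-5t)&2x^2\end{bmatrix},
\]
which has positive diagonal and determinant $3x^8(5t+x^3)/(t+x^3)^5>0$. So $\vartheta$ is convex, and so is its perspective
\[
\Theta(x,t,w)=w\,\vartheta(x/w,t/w)=\frac{x^5}{w(tw^2+x^3)},\qquad x,t,w>0.
\]
Let $\K\subseteq\R^4$ be the closure of the open convex cone $\{(x,y,t,w):x,t,w>0,\ y>\Theta(x,t,w)\}$. It is bounded by the form
\[
f=x^5t^2w^2\bigl(yw(tw^2+x^3)-x^5\bigr)=x^5t^2w^3\,(tw^2+x^3)\,(y-\Theta).
\]

We check that $f$ is log-concave on $\interior\K$. The factor $y-\Theta$ is concave. For the other factors, differentiate twice in the variables $(x,t,w)$ along the direction $(xu_1,tu_2,wu_3)$. For $\log(x^5t^2w^3)$ the result is $-5u_1^2-2u_2^2-3u_3^2$. For $\log(tw^2+x^3)$, with $\lambda=x^3/(tw^2+x^3)\in(0,1)$, it is
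\[
\lambda(1-\lambda)(3u_1-u_2-2u_3)^2-3\lambda u_1^2-(1-\lambda)(u_2^2+2u_3^2).
\]
This is at most $\frac14(3u_1-u_2-2u_3)^2\leq\frac32(3u_1^2+u_2^2+2u_3^2)$, by the Cauchy--Schwarz inequality. The sum of the two second derivatives is therefore nonpositive.

Now consider the face $\F=\K\cap\{t=0\}$. It contains all points $(x,y,0,w)$ with $x,w>0$ and $yw>x^2$, so $\lspan\F=\{t=0\}$. Every point of $\F$ satisfies $x,y,w\geq0$ and $x^3(yw-x^2)\geq0$, and hence $yw\geq x^2$. For $0<\epsilon\leq1/2$, the functional $y-2\epsilon x+\epsilon^2w$ is therefore nonnegative on $\F$, and it has norm at most $2$. At the point $p_\epsilon=(\epsilon,\epsilon^2/2,0,1)\in\lspan\F$ it takes the value $-\epsilon^2/2$. On the other hand, $(\epsilon,\epsilon^2/2,\epsilon^3,1)\in\K$, because $\vartheta(\epsilon,\epsilon^3)=\epsilon^2/2$. Thus
\[
\dist(p_\epsilon,\F)\geq\epsilon^2/4\quad\text{and}\quad\dist(p_\epsilon,\K)\leq\epsilon^3.
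\]
So $\K$ is not amenable, and the proof of Theorem~\ref{thm:lc} is complete.\qed

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:lor} and~\ref{thm:lc} identify different reasons for two properties of hyperbolicity cones. Log-concavity of the defining polynomial accounts for niceness. Amenability needs more, and the Lorentzian condition, or just inequality~\eqref{eq:PR}, supplies it. The first nice cone that is not amenable was found in~\cite{LRS22}, and Section~\ref{sec:counter} shows that the two properties differ even among cones bounded by a log-concave form. It would be interesting to know the least degree at which this happens. By Corollary~\ref{cor:list}(i) it is at least $4$, and our example has degree $14$.

We have not tried to optimize the factor $2^{r_i-1}$ in Proposition~\ref{prop:explicit}, and do not know whether it can be replaced by a polynomial in $r_i$. Finally, semialgebraicity enters Corollary~\ref{cor:list}(ii) only to reduce a countable family of Lorentzian forms to a finite one. Our argument does not decide whether every nef cone is amenable.

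\end{document}
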